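# ARC: Tight Approximations for $k$-center Fair Clustering with Relative Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair $k$-center clustering, where $N$ points belong to $l$ protected groups and the share of group $i$ in every cluster must lie in $[\beta_i,\alpha_i]$. Each point belongs to at most $\Delta$ groups. The known constant-factor algorithms for general bounds may miss them by a few points per cluster, which can remove a minority from a cluster altogether. We control the shares themselves.

When $\Delta\le 2$, or when $l$ is constant, our algorithm keeps every share in $[(1-\epsilon)\beta_i,(1+\epsilon)\alpha_i]$. Its radius is $O(1/\epsilon)$ times that of the best exactly fair clustering. There is no additive term and no assumption on the bounds or the cluster sizes. Unless P = NP, this trade-off is optimal already for eight groups and $\Delta=2$, and exact fairness on such instances admits no $N^{1-\delta}$-approximation. For fixed $\Delta\ge3$, unrestricted $l$ and small fixed $\epsilon$, the best ratio is $\Theta(\log N)$.

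## 1 Introduction and Prior Work

The $k$-center problem asks for $k$ clusters of smallest radius. When clusters determine who is offered a school, a loan or a job, their demographic makeup matters too. Chierichetti et al. [10] introduced such constraints for two groups. Ahmadian et al. [1] and Bercea et al. [8] treated many disjoint groups, and Bera et al. [7] allowed overlapping groups with individual lower and upper bounds. Harb and Lam [15] obtained ratio 3 for this general model when centers are input points, using a small linear program.

For general bounds, the approximation algorithms in [1, 7, 8, 15] all allow an additive violation, and so do recent ones [13, 17]. An additive guarantee need not say anything about shares. For example, a partition into singletons always has additive violation at most 1.

This weakness is well known. Bercea et al. [8] point out that one point is a large relative error for a small cluster or a rare group. Esmaeili et al. [12] measure errors in shares, and their guarantees depend on the size of the smallest cluster. The closest multiplicative guarantee we know is that of Ahmadian et al. [1]: for disjoint groups, no lower bounds and a common cap $\alpha=1/m$ with $m$ an integer, every share is at most $2\alpha$. For correlation clustering, Ahmadian and Negahbani [2] obtain a mixed additive and multiplicative guarantee.

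Exact fairness has been achieved in special cases:

- for disjoint groups with $\alpha_i=\beta_i$ [8], or with the common cap $1/2$ [1];
- for $k$-median, with ratio $O(\log k)$ in time $N^{O(l)}$ for disjoint groups [11];
- under the different constraint of pairwise fairness [4, 20].

The closest hardness result is by Bandyapadhyay et al. [5]. They show polynomial inapproximability of fair $k$-median with an unbounded number of overlapping groups.

We determine how much radius it costs to guarantee the shares in the general model, with constant-factor tightness in the ranges listed in Table 1.

## 2 Preliminaries

Let $C$ be a set of $N$ points and $F$ a finite set of candidate centers in a metric space with distance $d$. The groups are $C_1,\dots,C_l\subseteq C$, with rational bounds $0\le\beta_i\le\alpha_i\le1$. Every point lies in at least one and at most $\Delta$ groups. Write $n_i(X)=|X\cap C_i|$.

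A *clustering* is a map $\phi:C\to F$ that uses at most $k$ centers. Its *radius* is $\max_p d(p,\phi(p))$. A set $X\subseteq C$ is **$\epsilon$-fair** if
$$(1-\epsilon)\beta_i|X|\le n_i(X)\le(1+\epsilon)\alpha_i|X|\qquad\text{for all } i,$$
and **fair** if it is $0$-fair. A disjoint union of $\epsilon$-fair sets is $\epsilon$-fair. A clustering is $\epsilon$-fair if all its clusters are.

**Problem 1** ([7]). Find a fair clustering of minimum radius.

A solution exists exactly when $C$ is fair, which we assume. We denote the optimal radius by $\lambda^*$.

**Problem 2** (relative violation). Given $\epsilon\in(0,1]$, find an $\epsilon$-fair clustering. An algorithm has *ratio* $c$ if its radius is always at most $c\lambda^*$.

Table 1 lists our results. The algorithms work for every $F$. The lower bounds hold with $F=C$ and assume P ≠ NP.

| Instances | Violation | Upper bound | Lower bound |
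|---|---|---|---|
| $\Delta\le2$, any $l$ | relative $\epsilon$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| fixed $l\ge 8$ | relative $\epsilon$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| fixed $\Delta\ge3$, any $l$ | small fixed $\epsilon$ | $O(\log N)$ | $\Omega(\log N)$ |
| $\Delta=2$, $l=8$ | none | $O(N)$ (trivial) | $N^{1-\delta}$ |

*Table 1: Approximation ratios (Theorems 1–3).*

Our algorithm also gives exact compliance against a slightly stricter benchmark. Suppose shares must be within a factor $0.8$ of the population shares, in both directions. Running it with factor $0.81$ and $\epsilon=1/81$ meets the $0.8$ rule with no violation. For $\Delta\le2$, the radius is within a constant factor of the optimum for the $0.81$ rule.

## 3 Definitions and Algorithm

LP rounding changes each count by $O(\Delta)$. This is harmless for the upper bound of group $i$ if the cluster has far more than $\Delta/\alpha_i$ points. Merging nearby optimal clusters usually achieves this, but there are two obstacles.

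The first is a dense spot with sparse surroundings. We never subject such a spot to rounding. The second is density that grows geometrically in some direction, so that every ball is dominated by its boundary. There we cut out an exactly fair set and let the denser side absorb the damage.

The algorithm, Anchored Ring Clustering (ARC), uses the parameters
$$K=\lceil 8(\Delta+1)/\epsilon\rceil,\qquad M=\begin{cases}3K&\text{if }\Delta\le2\text{ or } l\text{ is constant},\\ K(3+\lceil\log_2N\rceil)&\text{otherwise,}\end{cases}\qquad \rho=4M.$$

**Algorithm 1 (ARC).** For every $\lambda\in\{d(p,f):p\in C,f\in F\}$:

1. Find the cores, and make each isolated core a cluster (Section 3.1).
2. Choose hubs and their anchors among the remaining points (Section 3.2).
3. Compute a list of permitted hubs for each of these points (Section 3.3).
4. Solve and round the assignment LP (Section 3.4).
5. Center each hub's cluster at the point of $F$ nearest to the hub. For an isolated core, use any one of its points in place of the hub.

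Discard runs that fail or do not produce an $\epsilon$-fair clustering. Return the remaining clustering of least radius.

We analyze the run with $\lambda=\lambda^*$. As in [16], let $G$ be the graph on $C$ that joins points at distance at most $2\lambda$. Write $\mathrm{hop}(p,q)$ for distance in $G$, and let $B(p,r)=\{q:\mathrm{hop}(p,q)\le r\}$. The **weight** of $p$ is $w(p)=|B(p,1)|$.

Fix an optimal solution of Problem 1, and call its nonempty clusters *optimal clusters*. Each optimal cluster $O$ is a fair clique of $G$. Hence:

- **(O1)** $|O|\le w(p)$ for every $p\in O$.
- **(O2)** If $O$ meets $C_i$, then $\alpha_i|O|\ge1$.
- **(O3)** If $\beta_i>0$, then $O$ meets $C_i$.

### 3.1 Cores

**Definition 1.** Let $Z(p)$ be the component of $p$ in the subgraph of $G$ induced by the points of weight at least $w(p)$. The point $p$ is **trapped** if all pairs in $Z(p)$ are at most $2\rho$ hops apart in $G$, and **free** otherwise. A **core** is a component of the subgraph induced by the trapped points.

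**Lemma 1.** Any two points of a core are at most $2\rho$ hops apart. A point outside a core and adjacent to it is free, and is lighter than every point of that core.

*Proof.* See Appendix A. ∎

A core with no outside neighbor is *isolated*. It is a component of $G$, so it is a union of optimal clusters and is fair. We make it a cluster and remove it from $C$. Every remaining core has a free neighbor.

### 3.2 Hubs, rings and anchors

Scan the free points in nonincreasing order of weight, in the spirit of [9]. Make a point a **hub** if it is more than $4\rho$ hops from all earlier hubs. Then
$$\text{every free point } p \text{ has a hub } h \text{ with } \mathrm{hop}(p,h)\le4\rho \text{ and } w(h)\ge w(p).\tag{1}$$

**Definition 2.** For a hub $h$ and $1\le j\le M$, the **ring** $R_j$ is the set of points at $3j-1$, $3j$ or $3j+1$ hops from $h$. The hub is **flat** if some $t$ with $K<t\le M$ satisfies
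$$|R_1|+\dots+|R_{t-1}|\ge K|R_t|,$$
in which case we fix such a $t$. Otherwise the hub is **steep**, and we let $t$ minimize $|R_t|$ over $K<t\le3K$. In both cases put $r_h=3t$ and $\sigma_h=|R_t|$.

A point exactly $r_h$ hops from $h$ lies in $R_t$ together with all its neighbors. So
$$\mathrm{hop}(h,p)=r_h\quad\Longrightarrow\quad w(p)\le\sigma_h.\tag{2}$$

**Definition 3.** The **anchor** of a flat hub $h$ is $A_h=B(h,r_h-1)$. The anchor of a steep hub is any *fair* set $A_h$ with $B(h,r_h-1)\subseteq A_h\subseteq B(h,r_h)$.

A steep hub always has an anchor, namely the union of the optimal clusters that meet $B(h,r_h-1)$. The algorithm may find a different one, which cuts through optimal clusters.

**Lemma 2.** Let $h$ be a hub.

1. $|A_h|\ge Kw(h)$, and $n_i(A_h)\ge K$ whenever $\beta_i>0$.
2. If $h$ is flat, then $|A_h|\ge K\sigma_h$.
3. If $h$ is steep, then $t\le2K$ and $|R_{t+1}|+\dots+|R_{t+K}|\ge K\sigma_h$.
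4. If $M=K(3+\lceil\log_2N\rceil)$, then $h$ is flat.

*Proof.* See Appendix A. ∎

**Lemma 3.** If $\Delta\le2$ or $l$ is constant, an anchor of a steep hub can be found in polynomial time.

*Proof.* See Appendix B. ∎

### 3.3 Owners and lists

**Definition 4.** The **zone** $W_h$ consists of a ball around $h$ and all cores that meet this ball. The ball is $B(h,r_h)$ if $h$ is flat, and $B(h,\rho)$ if $h$ is steep.

Zones are pairwise disjoint. Indeed, if two zones met, their balls would intersect or would meet a common core, and the hubs would be at most $4\rho$ hops apart. Since $A_h\subseteq W_h$, anchors are disjoint too.

Partition $C$ into **blocks**: the zones, the cores outside all zones, and the remaining points as singletons. Every core lies inside one block. Any two points of a block are at most $6\rho$ hops apart. Every block contains a free point or is adjacent to one.

Each block $Q$ gets a hub $\theta(Q)$ as its **owner**:

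- If $Q$ is the zone of a flat hub $h$, then $\theta(Q)=h$.
- Otherwise, take a heaviest free point in or adjacent to $Q$, and let $\theta(Q)$ be a hub that (1) provides for it.

Write $\theta(p)$ for the owner of the block containing $p$. Then $\mathrm{hop}(p,\theta(p))\le10\rho+1$.

**Definition 5.** The **list** $L(p)$ of a point is defined as follows.

- If $p\in A_h$, then $L(p)=\{h\}$.
- If $p$ is trapped and in no anchor, then $L(p)=\{\theta(p)\}$.
- Otherwise $p$ is called **loose**. Its list contains every hub $h$ within $11\rho$ hops such that $\alpha_i|A_h|\ge K$ for all groups $C_i$ containing $p$.

### 3.4 Linear program and assignment

The LP has a variable $x_{ph}\ge0$ for each point $p$ and each $h\in L(p)$. Its *counters* are $s_h=\sum_p x_{ph}$ and $c_{hi}=\sum_{p\in C_i}x_{ph}$. The constraints are
$$\sum_{h\in L(p)}x_{ph}=1\quad\forall p,\qquad\qquad\left(1-\tfrac1K\right)\beta_i s_h\le c_{hi}\le\left(1+\tfrac1K\right)\alpha_i s_h\quad\forall h,i.$$

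We round it by the method of Beck and Fiala [6], much as Bera et al. [7] round their LP.

**Lemma 4.** A feasible solution can be rounded in polynomial time to an assignment of each point to a hub on its list, changing every counter by at most $2\Delta+2$.

*Proof.* See Appendix B. ∎

## 4 Analysis

### 4.1 Feasibility of the linear program

**Lemma 5.** For every choice of anchors, there is an assignment $\psi$ with $\psi(p)\in L(p)$ whose clusters are all $(1/K)$-fair. In particular, the LP is feasible.

*Proof.* In each optimal cluster $O$ choose a representative $q_O$, taking a trapped point if $O$ has one. For $p\in O$, define
$$\psi(p)=\begin{cases}h&\text{if } p\in A_h,\\ \theta(q_O)&\text{if } p\text{ is in no anchor.}\end{cases}$$

*The lists are respected.* This is clear for anchor points. All trapped points of the clique $O$ lie in one core, so they all have owner $\theta(q_O)$.

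Now let $p\in O$ be loose. Put $q=q_O$, let $Q$ be the block of $q$, and let $h=\theta(Q)$. Then $\mathrm{hop}(p,h)\le10\rho+2\le11\rho$. By (O2), it remains to show that $|A_h|\ge K|O|$.

Suppose $Q$ is not the zone of a flat hub. The free point $p$ is in or adjacent to $Q$, so $|O|\le w(p)\le w(h)$, and Lemma 2(1) applies.

Suppose $Q=W_h$ with $h$ flat. By Lemma 2(2), it suffices to show that $|O|\le\sigma_h$. Since $p\notin A_h$, we have $\mathrm{hop}(h,p)\ge r_h$. There are two cases.

- If $q\in B(h,r_h)$, then one of $p,q$ is exactly $r_h$ hops from $h$, because they are equal or adjacent. Now (O1) and (2) give $|O|\le\sigma_h$.
- Otherwise $q$ lies in a core that meets $B(h,r_h)$. This core is connected, so it has a point $q'$ exactly $r_h$ hops from $h$. The free point $p$ is adjacent to the core, so Lemma 1 and (2) give $|O|\le w(p)<w(q')\le\sigma_h$.

*The clusters are $(1/K)$-fair.* We partition $C$ into $(1/K)$-fair sets, on each of which $\psi$ is constant.

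Let $h$ be a steep hub. Let $X_h$ be the union of the optimal clusters that meet $A_h$ without being contained in it. Such a cluster has a point at most $r_h$ hops from $h$ and a point at least $r_h$ hops from $h$. Being a clique, it lies in $R_t$. Hence $|X_h|\le\sigma_h$. Put $D_h=X_h\setminus A_h$.

Let $Y_h$ be the union of the optimal clusters that meet $R_{t+1}\cup\dots\cup R_{t+K}$. By Lemma 2(3), $|Y_h|\ge K|X_h|$. The points of $Y_h$ are between $r_h+1$ and $9K+2\le\rho$ hops from $h$. So these clusters lie in $W_h$ and avoid $A_h$, and $Y_h$ is disjoint from $X_h$.

Both $X_h$ and $Y_h$ lie in $W_h$, so $\psi$ sends all of $Y_h\cup D_h$ to $\theta(W_h)$. Both are also fair, which gives
$$n_i(Y_h\cup D_h)\le n_i(Y_h)+n_i(X_h)\le\alpha_i(|Y_h|+|X_h|)\le\left(1+\tfrac1K\right)\alpha_i|Y_h\cup D_h|,$$
$$n_i(Y_h\cup D_h)\ge\beta_i|Y_h|\ge\left(1-\tfrac1K\right)\beta_i|Y_h\cup D_h|.$$
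Thus $A_h\cup D_h\cup Y_h$, which is a union of optimal clusters inside $W_h$, splits into the fair set $A_h$ and the $(1/K)$-fair set $Y_h\cup D_h$. The map $\psi$ is constant on each.

Finally, let $O$ be an optimal cluster not covered in this way by any steep hub. If $O$ meets no anchor, then $\psi$ is constant on it. Otherwise $O$ meets the anchor of a flat hub $h$. Then $O\subseteq B(h,r_h)\subseteq W_h$, and $\psi$ sends all of $O$ to $h$. ∎

### 4.2 The approximation ratio

**Theorem 1.** Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$, and returns an $\epsilon$-fair clustering of radius at most $(88M+1)\lambda^*$. The ratio is $O(1/\epsilon)$ if $\Delta\le2$ or $l$ is constant. It is $O(\Delta\epsilon^{-1}\log N)$ in general.

*Proof.* Anchors are computable in polynomial time by Lemma 3, or by Lemma 2(4) in the general case. All other steps are graph searches or linear programs. By Lemma 5, the LP is feasible for $\lambda=\lambda^*$.

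Fix a hub $h$ and a group $i$. Let $s,c$ be the counters $s_h,c_{hi}$ before rounding, and $s',c'$ their values afterwards. Put $\eta=(2\Delta+2)/K\le\epsilon/4$, so each counter changes by at most $\eta K$. Since $s\ge|A_h|\ge K$,
$$(1-\eta)s\le s'\le(1+\eta)s.$$

If no loose point of $C_i$ has $h$ on its list, then $c'=c$, because all other lists are singletons. Otherwise $\alpha_i s\ge\alpha_i|A_h|\ge K$, so $c'\le c+\eta\alpha_i s$. In both cases
$$c'\le(1+2\eta)\alpha_i s\le\frac{1+2\eta}{1-\eta}\,\alpha_i s'\le(1+\epsilon)\alpha_i s'.$$
If $\beta_i>0$, then $c\ge K$ by Lemma 2(1), and
$$c'\ge(1-\eta)c\ge\frac{(1-\eta)^2}{1+\eta}\,\beta_i s'\ge(1-\epsilon)\beta_i s'.$$
So every cluster is $\epsilon$-fair.

The hubs and the points chosen from isolated cores are pairwise nonadjacent in $G$. They therefore lie in distinct optimal clusters, so there are at most $k$ of them. Each has a point of $F$ within distance $\lambda^*$, and every member of its cluster is within $11\rho$ hops of it. The radius is at most $22\rho\lambda^*+\lambda^*=(88M+1)\lambda^*$. ∎

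## 5 Hardness of Approximation

Both reductions place points at the vertices, called *sites*, of a graph with unit edges. Points at different sites are at their graph distance, or at distance $N$ if the sites are disconnected. Distinct points at the same site are at distance 1. We take $F=C$, $k=N$ and $\beta=0$.

We reduce from three-dimensional matching (3DM). An instance consists of disjoint sets $U_1,U_2,U_3$ of size $n$ and $m$ triples from $U_1\times U_2\times U_3$.

### 5.1 Eight groups

**Theorem 2.** Assume P ≠ NP, and consider instances with $l=8$, $\Delta=2$ and all $\alpha_i=1/3$.

1. For every fixed $\epsilon\in(0,1/14]$, Problem 2 has no polynomial-time algorithm with ratio $1/(14\epsilon)$.
2. For every fixed $\delta>0$, Problem 1 has no polynomial-time $N^{1-\delta}$-approximation.

*Proof.* Deciding whether a perfect matching exists is NP-hard even when every element lies in one, two or three triples [14]. In particular $m\ge n$. Fix an integer $L\ge1$.

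*Groups.* There are four *row* groups and four *column* groups, each numbered $0,1,2,3$. A point of type $ab$ belongs to row $a$ and column $b$. Index 3 occurs only in type $33$, the *joker*. Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb Z^3$, and let $\equiv$ denote equality modulo $(1,1,1)$. We use two facts.

- **(F1)** A set without jokers is fair exactly when its six counts in rows and columns $0,1,2$ are equal.
- **(F2)** Suppose a fair set consists of one joker and $z_0,z_1,z_2$ points of types $00,11,22$. Then $3\max_j z_j\le z_0+z_1+z_2+1$, so $z\equiv\mathbf 0$ or $z\equiv-\mathbf e_j$ for some $j$.

*Construction.* Create a node for every element. For each triple $\tau=(x_1,x_2,x_3)$, create three nodes $g_\tau,u_\tau,v_\tau$ and five labeled arcs:
$$g_\tau\xrightarrow{0}u_\tau,\qquad x_1\xrightarrow{1}u_\tau,\qquad v_\tau\xrightarrow{2}u_\tau,\qquad v_\tau\xrightarrow{0}x_2,\qquad v_\tau\xrightarrow{1}x_3.$$
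Every node is a site holding $\{00,11,22\}$, with these changes:

- each $g_\tau$ also holds a joker;
- each element of $U_1$ holds an extra $11$;
- each element of $U_2$ lacks its $00$;
- each element of $U_3$ lacks its $11$.

Replace each arc by a path with $6L$ internal sites, forming three *segments* of $2L$ sites. Sites of the two outer segments hold $\{00,11,22\}$. If the label is $j$ and $\{a,b\}=\{0,1,2\}\setminus\{j\}$, sites of the middle segment hold $\{jj,ab,ba\}$.

We have $N=O(mL)$. With $T$ sites in total, the row counts of $C$ are $(T-n,T,T,m)$, and so are the column counts. Since $n\le m\le T$, the set $C$ is fair.

*A perfect matching gives $\lambda^*\le1$.* Start with one cluster per site. Consider each arc of each matched triple, and let $j$ be its label. Its tail and each of its internal sites pass one of their original $jj$ points to the next site.

Internal sites keep their composition, and every element node ends with $\{00,11,22\}$. For a matched triple, $v_\tau$ becomes empty, $u_\tau$ holds two copies of $\{00,11,22\}$, and $g_\tau$ holds $\{11,22,33\}$. The nodes of unmatched triples are unchanged. All these clusters are fair.

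*A fair clustering of radius at most $L$ gives a perfect matching.* Call the middle edge of each segment a *cut edge*, and call the components left after deleting the cut edges *regions*. A path of length at most $L$ from a point to its center crosses at most one cut edge. If it crosses one, the point comes from the segment containing that edge.

For each region, the union of the clusters centered in it is fair. The type counts of this union are those of the region plus the net inflow across its cut edges.

Fix an arc with label $j$. Let $y,y',y''$ count, by type, the net flow across its three cut edges in the direction of the arc. Only types $00,11,22$ occur in $y$ and $y''$, and only $jj,ab,ba$ occur in $y'$. The region between the first two cut edges initially has six equal counts, so (F1) gives
$$y_{jj}-y'_{jj}=y_{aa}-y'_{ab}=y_{bb}-y'_{ab}.$$
These are the changes in row $j$, row $a$ and column $b$. With $f=y'_{jj}-y'_{ab}$, we obtain $(y_{00},y_{11},y_{22})\equiv f\mathbf e_j$. The next region gives the same relation for $y''$. So, modulo $(1,1,1)$, the arc moves $f\mathbf e_j$ from the region of its tail to the region of its head.

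We now apply the two facts to the regions of the nodes.

- At $u_\tau$ and $v_\tau$, (F1) forces all five arcs of $\tau$ to have the same value $f_\tau$.
- At $g_\tau$, (F2) applied to $z\equiv-f_\tau\mathbf e_0$ gives $f_\tau\in\{0,1\}$.
- At an element $x$, (F1) gives $\sum_{\tau\ni x}f_\tau=1$.

Hence the triples with $f_\tau=1$ form a perfect matching.

*The two bounds.* For part 2, take $L=m^c$ with a sufficiently large constant $c$. Then $L\ge N^{1-\delta}$ for large $m$.

For part 1, take $L=\lfloor1/(14\epsilon)\rfloor$. Distances are integers, so a radius of at most $1/(14\epsilon)$ is at most $L$. A ball of radius $L$ contains at most one node, and nodes have degree at most three. It therefore contains at most $3L+1$ sites and at most $13L$ points. An $\epsilon$-fair cluster $X$ in such a ball satisfies
$$3n_i(X)\le|X|+13\epsilon L<|X|+1,$$
so it is fair. An algorithm with the stated ratio would thus return radius at most $L$ exactly when a perfect matching exists. ∎

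Part 2 also holds if an additive violation below $1/3$ is allowed, since such clusters are exactly fair on these instances.

### 5.2 Three groups per point

We use Petrank's theorem [19]. It gives constants $B\in\mathbb N$ and $\gamma>0$ for which the following is NP-hard: given a 3DM instance with each element in at most $B$ triples, distinguish whether it has a perfect matching or all its matchings have size at most $(1-\gamma)n$.

**Theorem 3.** There are constants $\epsilon_0,c>0$ such that, unless P = NP, Problem 2 with $\Delta=3$ and $\epsilon\le\epsilon_0$ has no polynomial-time algorithm with ratio $c\log N$.

*Proof.* Add $2Bn$ disjoint triples on new elements, and update $n$ and $\gamma$. We may then assume that $m\le1.5n$ and $\gamma\le1/2$. Put
$$\epsilon_0=\gamma/4,\qquad q=B+\lceil3/\gamma\rceil,\qquad s_j=q^jn,\qquad L=\lceil\log_2n\rceil.$$

The sites form a path $1,\dots,L+1$. Site $j\le L$ holds $q^j$ disjoint copies of the instance. Each triple is a point, and each element is a group with upper bound $1/s_j$. Site $L+1$ holds $s_{L+1}$ points of one further group, with upper bound 1. Then $N=n^{O(1)}$. The set $C$ is fair because $|C|\ge Bs_j$ for all $j\le L$.

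Suppose there is a perfect matching. Form a cluster at each site $j$ from a perfect matching of that site and the unmatched points of site $j-1$, if any. For $j=L+1$, use the whole site in place of the matching. The cluster has at least $s_j$ points. For $j\le L$, each group of site $j$ occurs in it once. Each group of site $j-1$ occurs at most $B\le s_j/s_{j-1}$ times. So the clusters are fair and $\lambda^*\le1$.

Suppose instead that all matchings have size at most $(1-\gamma)n$. Let $X$ be a nonempty $\epsilon$-fair set whose last site is some $j\le L$. It meets a group of site $j$, so
$$(1+\epsilon)|X|\ge s_j.\tag{3}$$
The earlier sites hold at most $1.5s_j/(q-1)\le\gamma s_j/2$ points. Hence $|X|\le1.75s_j$, and since $\epsilon\le1/8$ we get $(1+\epsilon)|X|<2s_j$. Each group of site $j$ therefore occurs at most once in $X$, so the points of $X$ at site $j$ form a matching. This gives $|X|\le(1-\gamma/2)s_j$, contradicting (3).

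Thus every nonempty $\epsilon$-fair cluster reaches site $L+1$. A cluster containing a point of site 1 then has radius at least $L/2=\Omega(\log N)$. ∎

## 6 Conclusion

Group shares in fair $k$-center can be guaranteed up to a factor $1\pm\epsilon$, for arbitrary bounds. With at most two groups per point, or with a fixed number of groups, the radius grows by a factor $O(1/\epsilon)$. This is optimal for eight overlapping groups, and it follows from the same reduction that the general model has no true constant-factor approximation unless P = NP. With three groups per point and unrestricted $l$, a logarithmic loss is necessary and sufficient.

Our lower bounds use overlapping groups, so they do not settle exact fairness or the best dependence on $\epsilon$ for disjoint groups. We have not optimized constants or run experiments.

## 7 Broader Impact

Rules on disparate impact are usually stated as ratios, and a relative guarantee can be checked against them directly. For $\epsilon<1$, a group with a positive lower bound appears in every nonempty cluster we output, however rare the group is. When every group has a large quota in every cluster, the additive guarantees of earlier work can be sharper and come with a much smaller radius. Neither kind of guarantee helps if the bounds themselves are badly chosen.

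## Appendix A

*Proof of Lemma 1.* Let $p$ be a lightest point of a core $Y$. Then $Y\subseteq Z(p)$. Every $q\in Z(p)$ has $Z(q)\subseteq Z(p)$, and so is trapped. Since $Z(p)$ is connected, $Y=Z(p)$, which gives the bound on hop distances.

An outside neighbor of $Y$ is free because $Y$ is a component of the trapped points. Its weight is below $w(p)$, since otherwise it would belong to $Z(p)$. ∎

*Proof of Lemma 2.*

1. Since $h$ is free, $Z(h)$ contains a point more than $\rho$ hops from $h$. For each $j\le M$, a path to that point inside $Z(h)$ visits some $p_j$ exactly $3j$ hops from $h$. We have $w(p_j)\ge w(h)$ and $B(p_j,1)\subseteq R_j$. So $R_j$ has at least $w(h)$ points and contains the optimal cluster of $p_j$. As $t>K$, the anchor contains the disjoint rings $R_1,\dots,R_K$. Both claims follow, the second by (O3).

2. The anchor contains $R_1,\dots,R_{t-1}$.

3. If $t>2K$, the rings $R_{K+1},\dots,R_{2K}$ would precede $R_t$ and each be at least as large, making $h$ flat. So $t\le2K$. The next $K$ rings then have indices at most $3K$, and each has at least $|R_t|$ points.

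4. This is the ball-growing argument of [3]. Let $P_j=|R_1|+\dots+|R_j|$. If $h$ is steep, then $P_j>(1+1/K)P_{j-1}$ for all $K<j\le M$. Since $P_K\ge1$, we get $P_M\ge2^{(M-K)/K}>N$, which is impossible. ∎

## Appendix B

*Proof of Lemma 3.* Let $B=B(h,r_h-1)$ and $E=B(h,r_h)\setminus B$. We need a set $E'\subseteq E$ such that $B\cup E'$ is fair.

Points belonging to the same groups are interchangeable here. For constant $l$, it therefore suffices to try at most $(N+1)^{2^l}$ count vectors.

For $\Delta\le2$, try every value $e=|E'|$ and put $s=|B|+e$. Fairness means $a_i\le n_i(E')\le b_i$ for all $i$, where
$$a_i=\max\{0,\lceil\beta_is\rceil-n_i(B)\},\qquad b_i=\lfloor\alpha_is\rfloor-n_i(B).$$
Skip $e$ if some $a_i>b_i$.

Form a multigraph with the groups as vertices and the points of $E$ as edges. A point in only one group gets a private second endpoint $v$, with $a_v=0$ and $b_v=1$. Add a vertex $z$, joined to every other vertex $v$ by $b_v-a_v$ parallel edges.

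A set $E'$ has size $e$ and meets the bounds exactly when edges at $z$ can extend it to a subgraph with degree $b_v$ at each $v$ and degree $\sum_v b_v-2e$ at $z$. A subgraph with prescribed degrees can be found in polynomial time, by Tutte's reduction to perfect matching and Edmonds' algorithm [18]. ∎

*Proof of Lemma 4.* Call a variable *floating* if it lies strictly between 0 and 1. Call a counter *active* if it contains more than $2\Delta+2$ floating variables. Suppose $\nu>0$ variables are floating.

A point with a floating variable has at least two, so there are at most $\nu/2$ such points. Each variable occurs in at most $\Delta+1$ counters, so fewer than $\nu/2$ counters are active.

Fix the integral variables and keep the others in $[0,1]$. Impose the assignment equations, and hold each active counter at its original value. This defines a nonempty polytope with fewer than $\nu$ equations on $\nu$ variables. Any vertex of it has fewer than $\nu$ floating variables. Move to a vertex and repeat.

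A counter keeps its original value while it is active. Once it is inactive, at most $2\Delta+2$ of its variables can still change, each by less than 1 in total. ∎
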